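# Square-Root Memory Bounds for Perfect Symbolic Monitoring of Linear Specifications under Lost Readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic monitor stores its knowledge of a partially observed run as a set of constraints. It is perfect if pruning this set loses nothing about the current stream values. We ask how small the set can be for a fixed past-only linear Lola specification with rational coefficients, when the inputs have bounded ranges and each reading is exact or lost. Constraints may use linear arithmetic, Boolean connectives and fresh variables. Following Kallwies, Leucker and Sánchez, each occurrence of a variable or constant costs one unit.

We show that either constant size suffices, or every perfect monitor needs size $\Omega(\sqrt n)$ on some traces of length $n$. In the second case, if all eigenvalue arguments are rational multiples of $\pi$, the optimum for at most $k$ bursts of losses is $\Theta(\log n+\sqrt{k\log(2n/k)})$. This covers the example that was thought to require linear size. Under a weaker non-resonance condition the square root is tight up to a factor $\log^2 n$. No specification in the class needs linear size, although a single temporal assumption can force it. For that example we also prove a tight trade-off between real registers and operations per event, even for monitors that only emit verdicts.

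## 1 Introduction

This paper is about the memory that runtime verification needs in order to stay exact when readings are lost. In stream runtime verification with Lola [6], equations define output streams from input streams. Kallwies, Leucker and Sánchez [11] handle uncertain inputs by keeping these equations as symbolic constraints, which a *pruning* step rewrites after every event. They obtain perfect monitors of constant size for Booleans and for linear equations. For the combined theory with inequalities they give the following obstacle.

*Example 1.* Let $\varphi_0$ be the specification
$$x:=x[-1|0]+i[\mathit{now}],\qquad y:=2\,y[-1|0]+i[\mathit{now}],$$
$$\mathit{ok}:=(a[\mathit{now}]=x[\mathit{now}])\wedge(b[\mathit{now}]=y[\mathit{now}]),$$
with the assumption $0\le i[\mathit{now}]\le1$. After $n$ lost readings of $i$, the possible values of $(x,y)$ form a polygon with $2n$ edges. In [11] this polygon is said to require a constraint set of linear size.

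That is correct for lists of edges or generators, but pruning may also use fresh variables and Boolean connectives. The vertices are $(m,2^m-1)$ and $(n-m,2^n-2^m)$ for $0\le m\le n$. A constraint set can guess the bits of $m$ and compute $2^m$ with one conditional multiplication per bit. Taking the convex hull costs only a constant factor (Lemma 3). So size $O(\log n)$ is enough. ∎

Counting edges thus leaves an exponential gap, and a total blackout turns out to be an easy trace. The hard traces mix exact and lost readings. There are $2^n$ loss patterns, and the polygon determines the pattern. Our first observation is that constraint sets of size $s\ge\log n$ can represent only $2^{O(s^2)}$ patterns, even with arbitrary real constants. The second is that this bound is attained: a vertex can be reconstructed from one of $\sqrt n$ checkpoints by replaying $\sqrt n$ steps.

The table gives the resulting worst-case sizes for linear specifications with bounded inputs and exact-or-lost readings. The terms are defined in Section 2.

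| Specification | Optimal size after $n$ events |
|---|---|
| collinear | $\Theta(1)$ |
| spreading and non-oscillating, at most $k$ bursts | $\Theta(\log n+\sqrt{k\log(2n/k)})$ |
| spreading and non-resonant | $\Omega(\sqrt n)$ and $O(\sqrt n\log^2 n)$ |
| spreading, with $d$ streams | $\Omega(\sqrt n)$ and $O(n^{1-1/d}\log n)$ |

For $\varphi_0$ the optimum is $\Theta(\log n)$ in a blackout and $\Theta(\sqrt n)$ under arbitrary losses.

*Related Work.* The search for constant-memory fragments continues in the journal version [10] of [11]. Finkbeiner, Fränzle, Kohn and Kröger [7] obtain exact constant-memory monitors by merging collinear slack variables. The first row of the table is their argument. Outside such fragments, recent monitors bound their memory by over-approximating zonotopes [8,12]. We know of no earlier sublinear perfect pruning for $\varphi_0$, and of no matching lower bound for arbitrary constraint sets.

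Several of our tools come from other areas. Ben-Tal and Nemirovski [5] showed that fresh variables can make descriptions of polygons exponentially smaller. Our lower bound adapts the sign-counting method of Goldberg and Jerrum [9]. Selecting a constant and extracting its bits is a technique from neural network theory [3]. Vardi, Yehudai and Shamir [16] use it to memorize $N$ points with about $\sqrt N$ parameters, and they also prove a size–depth trade-off. Here the object to be stored is an exact polytope, each vertex of which may depend on the whole trace. We therefore combine bit extraction with the bang-bang principle of linear control and with range searching [13].

The contributions are: (1) a lower bound for every spreading specification and every pruning strategy; (2) pruning strategies that match it without oscillation, nearly match it without resonance, and are sublinear for all linear specifications; (3) a temporal assumption that forces linear size; (4) a tight memory–time trade-off for the verdicts of $\varphi_0$. The proofs are in Appendix A.

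## 2 Preliminaries

Logarithms are binary and $n\ge2$. Asymptotic constants may depend on the specification, but not on the trace.

*Specifications.* The expression $s[-1|c]$ denotes the previous value of stream $s$, or $c$ at time $0$. A *linear specification* defines each output by an affine expression with rational coefficients in current and previous stream values, without cyclic dependencies among current values. Longer offsets are removed by adding streams. The only assumptions are $0\le u[\mathit{now}]\le1$ for each input $u$. Other bounded ranges reduce to this one by rescaling.

Let $\mathbf x^t\in\mathbb R^d$ collect the values of all streams at time $t$, including the inputs. For $t\geq1$,
$$\mathbf x^t=A\mathbf x^{t-1}+\sum_u u^t v_u+\text{const}$$
for a rational matrix $A$ and rational vectors $v_u$. At time $0$ the first term is replaced by a constant.

*Traces.* A trace of length $n$ gives, for each input and each $t<n$, either a value in $[0,1]$ or the symbol ?. A *burst* is a maximal run of ? on one input. The *knowledge set* $K$ consists of the values of $\mathbf x^{n-1}$ consistent with the trace. It is the zonotope
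$$K=o+\sum_u\sum_{j<n}w_{u,j}\,[0,1]\,A^jv_u.\tag{1}$$
Here $o$ is a vector, and $w_{u,j}$ is $1$ if the reading of $u$ at time $n-1-j$ is lost and $0$ otherwise.

*Constraints.* Constraints are quantifier-free formulas over real and Boolean variables. They use real and Boolean constants, addition, multiplication by a constant, comparisons, Boolean connectives and *ite* (if-then-else). A constraint set *describes* the projection of its solutions to designated relevant variables. The other variables are *fresh*. As in [11], its *size* is the number of occurrences of variables and constants. We write $\kappa(X)$ for the least size of a description of $X$. In fixed dimension, $\kappa(X+Y)\le\kappa(X)+\kappa(Y)+O(1)$.

*Perfect monitors.* A monitor is perfect [11] if its stored constraints entail the same predicates on the current values as the full history does. Since $\mathbf x\ne p$ is such a predicate for every point $p$, this means that they describe $K$.

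The next knowledge set is determined by the present one and the new readings. Hence the monitor that always prunes to a smallest description stores exactly $\kappa(K)$ symbols, and no perfect monitor stores fewer. For $1\le k\le n$, let $\mathrm{mem}(n,k)$ be the maximum of $\kappa(K)$ over traces of length $n$ with at most $k$ bursts per input. Put $\mathrm{mem}(n)=\mathrm{mem}(n,n)$.

Boolean verdicts computed from current values, and inputs used only in such verdicts, change $\kappa$ by $O(1)$. They can be added through their defining constraints and readings, and removed by declaring them fresh. So we ignore $a,b,\mathit{ok}$ in $\varphi_0$ until Section 5.

The measure counts symbols, not bits. Apart from $o$, the constants in our constructions are rationals with $O(n)$ bits, like the coefficient $2^{n-1}$ in the equations of [11] for $\varphi_0$. Measured in bits, $\varphi_0$ needs at least $n$, because it has $2^n$ different polygons. Sections 3 and 4 make no claim about the time spent on pruning.

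**Definition 1.** A linear specification is *collinear* if all vectors $A^jv_u$ lie on finitely many lines through the origin, and *spreading* otherwise. A nonzero eigenvalue of $A$ is *oscillating* if its argument is an irrational multiple of $\pi$. The specification is

- *non-oscillating* if $A$ has no oscillating eigenvalue;
- *non-resonant* if every oscillating eigenvalue is algebraically simple and shares its modulus only with its conjugate.

The specification $\varphi_0$ is spreading and non-oscillating. So is the double integrator, which computes position from acceleration. Non-resonance also admits damped oscillators, provided that each has its own decay rate.

Segments on a common line add up to a segment, so collinear specifications have $\mathrm{mem}(n)=O(1)$. Otherwise there is an input $u$ for which the vectors $g_j=A^jv_u$ are nonzero and pairwise non-parallel. Indeed, if $g_{j'}\in\mathbb Rg_j$ with $j<j'$, then all later vectors lie in $\mathbb Rg_0\cup\dots\cup\mathbb Rg_{j'-1}$. We call such an input *spreading*.

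## 3 A Lower Bound for Symbolic Monitoring

A real constant can hold any number of bits, so constraint sets cannot be counted directly. We separate the syntax of a constraint set from its constants and bound what the constants can do.

### 3.1 Shapes of Constraint Sets

The *shape* of a constraint set of size at most $s$ is obtained by removing double negations, naming the fresh variables canonically, and replacing the real constants by parameters $\theta_1,\dots,\theta_s$. A shape defines a set $Y\subseteq\mathbb R^s\times\mathbb R^d$, whose fibre $Y_\theta$ is the set described with constants $\theta$.

**Definition 2.** A set is *$T$-simple* if it is a Boolean combination of sign conditions on at most $2^T$ real polynomials of degree at most $2^T$.

**Lemma 1.** *For $s\ge2$ there are $2^{O(s\log s)}$ shapes of size at most $s$, and each defines an $O(s)$-simple set.*

### 3.2 Counting Loss Patterns

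Fix nonzero, pairwise non-parallel vectors $g_0,\dots,g_{n-1}\in\mathbb R^d$. For $L\subseteq\{0,\dots,n-1\}$ let $Z_L=\sum_{j\in L}[0,1]g_j$. The face of $Z_L$ maximizing a functional $c$ is a translate of the sum of those segments with $c\cdot g_j=0$. Hence $Z_L$ has an edge parallel to $g_j$ exactly when $j\in L$. (A segment counts as its own edge.)

Thus $n$ fixed geometric questions determine $L$, and each can be asked with a constant number of quantified variables.

**Lemma 2.** *Let $Y\subseteq\mathbb R^S\times\mathbb R^d$ be $T$-simple, where $S,T\ge1$. With constants depending only on $d$:*

1. *Every fibre $Y_\theta$ that is a polytope has $2^{O(T)}$ edges.*
2. *At most $2^{O(S(T+\log n))}$ sets $L$ have a translate of $Z_L$ among the fibres.*

**Theorem 1.** *Every spreading linear specification satisfies*
$$\mathrm{mem}(n,k)=\Omega\big(\log n+\sqrt{k\log(2n/k)}\big).$$
*In particular, $\mathrm{mem}(n)=\Omega(\sqrt n)$. If the readings of a spreading input are lost independently with a fixed probability $p\in(0,1)$, and all other readings are exact, then $\kappa(K)=\Omega_p(\sqrt n)$ with probability $1-2^{-\Omega_p(n)}$.*

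So no linear specification has worst-case memory that is unbounded but $o(\sqrt n)$.

## 4 Square-Root Pruning at Work

*Example 2.* For the pair $(x,y)$ of $\varphi_0$ we have $g_j=(1,2^j)$. Take $n=9$ and $w_0\dots w_8=101\,011\,110$, and put $\Gamma(e)=\sum_{j<e}w_jg_j$. The vertices of the polygon are the points $\Gamma(e)$ and $\Gamma(9)-\Gamma(e)$. We store three checkpoints.

| $e$ | $\Gamma(e)$ | $g_e$ | $w_e+2w_{e+1}+4w_{e+2}$ |
|---|---|---|---|
| 0 | $(0,0)$ | $(1,1)$ | 5 |
| 3 | $(2,5)$ | $(1,8)$ | 6 |
| 6 | $(4,53)$ | $(1,64)$ | 3 |

A disjunction selects a row. One equation unpacks its last entry into three Boolean variables, and up to three conditional additions produce a point $\Gamma(e)$. All rows share the constraints for unpacking and adding. With $\sqrt n$ rows of $\sqrt n$ bits, the size is $O(\sqrt n)$. ∎

Two lemmas turn this into a pruning strategy. The first passes from vertices to polytopes by homogenization, as in disjunctive programming [2].

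**Lemma 3.** *For $X\subseteq\mathbb R^d$, $\kappa(\operatorname{conv}X)=O(\kappa(X)+1)$.*

Call a map $F(z,\sigma)$ *cheap* if $z'=F(z,\sigma)$ has a description of size $O(\beta)$. Here $z,z'$ are real vectors of fixed dimension and $\sigma$ consists of $\beta\ge1$ Boolean variables. For example, $(z,\ell)\mapsto M^\ell z$ is cheap for a fixed matrix $M$ and $\ell$ in binary: bit $i$ decides whether to multiply by the constant matrix $M^{2^i}$.

**Lemma 4.** *Let $F$ be cheap and $z_{i+1}=F(z_i,\sigma_i)$. Then $\{(z_i,\sigma_i):0\le i<N\}$ has a description of size $O(\beta+\sqrt{N\beta})$.*

### 4.1 Application to Linear Specifications

Every vertex of a zonotope $Z=\sum_jw_j[0,1]g_j$ has the form
$$\sum_{j:\ c\cdot g_j>0}w_jg_j\tag{2}$$
for some $c$, and every subset sum of the $w_jg_j$ lies in $Z$. By Lemma 3 it suffices to describe *some* family of subset sums that includes all sums (2). The constraints never have to check that a subset comes from a functional $c$.

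**Non-oscillating specifications.** After splitting time into finitely many residue classes, $c\cdot g_j$ changes sign a bounded number of times. Each vertex is then a signed sum of boundedly many prefix sums. Run-length coding reduces the loss pattern to $O(k)$ letters of $O(\log(2n/k))$ bits each, and Lemma 4 applies.

**Theorem 2.** *Every spreading, non-oscillating linear specification satisfies*
$$\mathrm{mem}(n,k)=\Theta\big(\log n+\sqrt{k\log(2n/k)}\big).$$
*In particular, $\mathrm{mem}(n)=\Theta(\sqrt n)$.*

**Oscillating specifications.** Now $c\cdot g_j$ can change sign $\Theta(n)$ times. Without resonance, a single mode determines the sign at all but $O(\log n)$ indices, and this mode changes only a bounded number of times. Sorting the generators by phase within dyadic time intervals brings back prefix sums. With resonance, we group the generators so that each hyperplane splits few groups, and unpack only those.

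**Theorem 3.** *Consider a linear specification with $d$ streams.*

1. *If it is non-resonant, then $\mathrm{mem}(n)=O(\sqrt n\log^2n)$.*
2. *In all cases, $\mathrm{mem}(n)=O(n^{1-1/d}\log n)$.*

### 4.2 Temporal Assumptions

The upper bounds need the restriction to range assumptions. Consider one input $u$, one output and one temporal assumption:
$$z:=\tfrac14\big(z[-1|0]+u[-1|0]\big),\qquad \tfrac12u[-1|0]\le u[\mathit{now}]\le1-\tfrac12u[-1|0].\tag{3}$$
Each lost reading doubles the resolution of a polygon inscribed in a parabola. The construction is a time-invariant form of the folding used in [5,18].

**Theorem 4.** *For (3), the knowledge set after $n$ lost readings has $\kappa(K)=\Theta(n)$.*

The linear rate stated in [11] is therefore attained in the mixed fragment, though not by Example 1.

## 5 Trading Memory for Time

A monitor might abandon constraint sets and aim only at the verdicts. Call a monitor for $\varphi_0$ *verdict-perfect* if it emits $\mathit{tt}$ or $\mathit{ff}$ when all completions of the trace give that value to $\mathit{ok}$, and ? otherwise.

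Its state after $n$ events is a vector of $S\geq1$ real registers, which may be any function of the trace. It computes the next verdict from this state and the new readings in at most $T$ operations. Formally, it uses an algebraic computation tree of depth $T$, with $+,-,\times,\div$, real constants and sign tests. The tree may depend on $n$ and on which of the new readings are lost.

**Theorem 5.** *Every verdict-perfect monitor for $\varphi_0$ in this model has $T=\Omega(\log n)$ and $S\cdot T=\Omega(n)$. Conversely, for every integer $T$ with $\log n\le T\le n$, there is a verdict-perfect online monitor for the first $n+1$ events with $O(n/T)$ registers and $O(T)$ operations per event, including updates.*

## 6 Conclusion

For linear specifications with bounded inputs and exact-or-lost readings, perfect pruning has constant size precisely in the collinear case. Otherwise it needs $\Omega(\sqrt n)$ symbols. Without oscillation this is the exact order, and we have also determined its dependence on the number of bursts.

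Two gaps remain open: (1) the factor $\log^2n$ for non-resonant oscillating specifications; (2) whether resonance can push the exponent above $1/2$. Counting loss patterns with Lemma 2 cannot settle the second question, since there are only $2^{O(n)}$ of them.

## A Missing Proofs

We use the following published results.

**(F1) Cylindrical projection** [4, Chs. 5 and 11]. Fix $e$, and take $m$ polynomials of degree at most $\delta$ in $(\theta,z)\in\mathbb R^S\times\mathbb R^e$. There are $(2m\delta)^{O(1)}$ polynomials in $\theta$, of degree $(2\delta)^{O(1)}$, with the following property. On each connected semialgebraic set where their signs are constant, every prenex formula that quantifies $z_1,\dots,z_e$ over sign conditions on the given polynomials has constant truth value. The exponents depend only on $e$, since each of the $e$ projections turns $m$ polynomials of degree $\delta$ into $O(m^2\delta^3)$ polynomials of degree at most $2\delta^2$.

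**(F2) Counting components** [4, Ch. 7]. The sign conditions of $m$ polynomials of degree at most $\delta$ on $\mathbb R^S$ have $(O(m\delta))^S$ connected components in total.

**(F3) Exponential polynomials** [14]. Let $f(t)=\sum_\lambda P_\lambda(t)\lambda^t$, with distinct $\lambda>0$ and real polynomials satisfying $\sum_\lambda(\deg P_\lambda+1)\le d$. Then $f$ is identically zero or has at most $d-1$ real zeros.

**(F4) Baker's theorem** [1]. If $\gamma$ is algebraic, has modulus $1$ and is not a root of unity, then there is $C$ with $|\gamma^m-1|\ge(m+1)^{-C}$ for all $m\ge1$.

**(F5) Partition theorem** [13]. Fix $e\ge2$. For $2\le h<N$, any $N$ points in $\mathbb R^e$ can be partitioned into classes of size between $h$ and $2h$ so that each affine function has constant sign on all but $O((N/h)^{1-1/e})$ classes.

**(F6) Permutation networks** [17]. For $r$ a power of two, a fixed network of $O(r\log r)$ two-way switches realizes every permutation of $r$ items.

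### Proof of Lemma 1

Without double negations, a syntax forest with at most $s$ leaves has $O(s)$ nodes. Each node has $O(s)$ possible labels. This bounds the number of shapes.

Fix a shape. A *case* assigns a value to each Boolean variable and one of $<,=,>$ to each comparison. There are at most $6^s$ cases. A case determines all Boolean nodes, and hence the branch taken by each *ite*. Keep the cases that make all constraints true.

Introduce an unknown for each fresh real variable and each real subterm. Then $\mathbf x\in Y_\theta$ iff, for some retained case, a system
$$Ez=e,\qquad Fz<f$$
is solvable. This system expresses the definitions of the subterms and the chosen outcomes of the comparisons. It has $O(s)$ rows and columns, and its entries are affine in $(\theta,\mathbf x)$. By scaling, it is solvable iff
$$Ez=\tau e,\qquad Fz+\mathbf 1\le\tau f,\qquad\tau\ge1$$
is solvable. Write this last system as $My\le m$.

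A nonempty polyhedron has a minimal face, which is the solution space of some of its rows taken as equations [15, Thm. 8.4]. So if $My\le m$ is solvable, it has a solution with $y_J=M_{IJ}^{-1}m_I$ and all other coordinates zero. Here $M_{IJ}$ is a nonsingular square submatrix, possibly empty.

There are $2^{O(s)}$ choices of $(I,J)$. For each, Cramer's rule expresses nonsingularity and feasibility by the signs of $O(s)$ polynomials of degree $O(s)$ in $(\theta,\mathbf x)$. Taking the disjunction over all cases and choices proves the lemma. ∎

### Proof of Lemma 2

(1) Restrict the defining polynomials to the affine hull $H$ of the polytope $Y_\theta$, and discard those that vanish identically. Where none of the remaining ones vanishes, membership in $Y_\theta$ is locally constant in $H$. Their product is therefore a nonzero polynomial on $H$, of degree at most $4^T$, that vanishes on every facet.

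The product is divisible by the affine equation of each facet, so there are at most $4^T$ facets. Each edge is the intersection of the polytope with $\dim H-1$ facet hyperplanes. Hence there are at most $4^{dT}$ edges.

(2) For $j<n$, let $\varepsilon_j(\theta)$ be the formula
$$\exists p,c\in\mathbb R^d\ \exists\lambda>0\ \forall z:\quad (z\in Y_\theta\wedge c\cdot z\ge c\cdot p)\ \leftrightarrow\ \exists\mu\in[0,\lambda]:z=p+\mu g_j.$$
If $Y_\theta$ is a polytope, this says that it has an edge parallel to $g_j$. Indeed, such an edge provides witnesses. Conversely, given witnesses, either the segment is a face, or the open halfspace meets $Y_\theta$. In the latter case the segment has the dimension of $Y_\theta$, so $Y_\theta$ is itself a segment parallel to $g_j$.

Thus, if $Y_\theta$ is a translate of $Z_L$, then $L=\{j:\varepsilon_j(\theta)\}$. In prenex form the $n$ formulas share a prefix of $O(d)$ variables. Together they involve $2^T+O(n)$ polynomials of degree at most $2^T$. By (F1) and (F2), $\mathbb R^S$ splits into $(n2^T)^{O(S)}$ sets, on each of which all $\varepsilon_j$ are constant. Each of these sets accounts for at most one $L$. ∎

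### Proof of Theorem 1

Lose readings only on a spreading input. Every $L\subseteq\{0,\dots,n-1\}$ occurs as a loss pattern, with $K$ a translate of $Z_L$. By Lemmas 1 and 2, the number of patterns for which some translate of $Z_L$ has a description of size at most $s\ge2$ is at most
$$2^{O(s\log s)}\cdot2^{O(s(s+\log n))}=2^{O(s(s+\log n))}.\tag{4}$$

Let $s=\max(2,\mathrm{mem}(n,k))$. Losing all readings of this input creates one burst and at least $n$ edges. Lemma 2(1) gives $s=\Omega(\log n)$, so (4) is $2^{O(s^2)}$.

For $k\le n/2$, take $k$ disjoint windows of length $\lfloor n/k\rfloor$ and lose one reading in each. This gives $\lfloor n/k\rfloor^k$ patterns with at most $k$ bursts. Hence $s^2=\Omega(k\log(2n/k))$. For larger $k$, use $\lfloor n/2\rfloor$ windows.

Under random losses, each pattern has probability at most $\max(p,1-p)^n$. Multiply this by (4) for $s=\epsilon\sqrt n$, with $\epsilon>0$ sufficiently small. The product is $2^{-\Omega_p(n)}$. ∎

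### Proof of Lemma 3

In a description of $X$, replace each real constant $c$ that is not used as a multiplier by $c\cdot\lambda$, for a new variable $\lambda$. This at most doubles the size.

Let $\lambda>0$ and scale an assignment to the original real variables by $\lambda$. By induction on expressions, every real term is scaled by $\lambda$ and every Boolean term keeps its value. So the new constraints describe $\lambda X$.

Take $d+1$ copies with disjoint variables, expressing $y_i\in\lambda_iX$. Add $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\mathbf x=\sum_iy_i$. By Carathéodory's theorem this describes $\operatorname{conv}X$. Positive weights suffice because points may be repeated. ∎

### Proof of Lemma 4

Let $h=\lceil\sqrt{N/\beta}\rceil\le N$. Cover $\{0,\dots,N-1\}$ by $\lceil N/h\rceil$ blocks of $h$ consecutive indices, where the last two may overlap. For a block starting at $i$, let $\nu_i$ be the integer whose binary digit $r\beta+l$ is bit $l$ of $\sigma_{i+r}$.

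With fresh real variables $\nu,y_r$ and Boolean vectors $\tau_r$, use the constraints
$$\bigvee_{\text{block starts }i}(y_0=z_i\wedge\nu=\nu_i),\qquad \nu=\sum_{r<h}\sum_{l<\beta}\mathit{ite}(\tau_{r,l},2^{r\beta+l},0),$$
$$y_{r+1}=F(y_r,\tau_r)\quad(r<h-1),\qquad \bigvee_{r<h}(z=y_r\wedge\sigma=\tau_r).$$
Once a block is selected, uniqueness of binary expansions forces $\tau_r=\sigma_{i+r}$, and then $y_r=z_{i+r}$. So $(z,\sigma)$ ranges over exactly the required set. The size is $O(N/h+h\beta)=O(\beta+\sqrt{N\beta})$. ∎

### Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound we begin with a reduction that holds for every linear specification.

*Residue classes.* Choose $q\geq1$ such that $\lambda^q>0$ for each nonzero eigenvalue $\lambda$ that is not oscillating, and put $D=A^q$. In (1), the offset and the terms with $j<d$ cost $O(1)$. Split the other terms by input and by residue modulo $q$. After padding with zero weights, it remains to describe $O(1)$ zonotopes
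$$Z=\sum_{j<n}w_j[0,1]g_j,\qquad g_j=D^jv,\qquad v\in\operatorname{im}A^d.\tag{5}$$
Each sequence $w$ has at most $k$ runs of ones. The vector $v$ has no component in the generalized eigenspace of $0$. So for every $c$,
$$c\cdot g_j=\sum_\lambda P_\lambda(j)\lambda^j,\tag{6}$$
where $\lambda$ ranges over the distinct nonzero eigenvalues of $D$, and $\deg P_\lambda$ is less than the multiplicity of $\lambda$.

*Prefix sums.* Let $\Gamma(e)=\sum_{j<e}w_jg_j$ and $G=\{(e,\Gamma(e)):e=0,\dots,n\}$. Cut the indices at the ends of the runs of ones and at the multiples of $\lceil n/k\rceil$. This gives at most $3k$ pieces. Encode each piece by its weight $w\in\{0,1\}$ and its length $\ell$, using $\beta=O(\log(2n/k))$ bits.

Across a piece, the triple $(e,\Gamma(e),g_e)$ changes by
$$F\big((e,\gamma,g),(w,\ell)\big)=\Big(e+\ell,\ \gamma+w\sum_{j<\ell}D^jg,\ D^\ell g\Big).$$
This map is cheap: apply the $\ell$-th power of $(\gamma,g)\mapsto(\gamma+g,Dg)$, and keep the old $\gamma$ if $w=0$.

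Lemma 4 describes the starting triples of all pieces, together with their codes $(w,\ell)$. Guess $\ell'\le\ell$ in binary and apply $F$ once more, with $(w,\ell')$. This describes $G$ in size
$$O(\beta+\sqrt{k\beta})=O\big(\log n+\sqrt{k\log(2n/k)}\big).$$

*Vertices.* Without oscillation, all $\lambda$ in (6) are positive. By (F3), $\{j:c\cdot g_j>0\}$ is a union of at most $d$ disjoint intervals. Therefore
$$W=\Big\{\sum_{i=1}^d\big(\Gamma(e_{2i})-\Gamma(e_{2i-1})\big):0\le e_1\le\dots\le e_{2d}\le n\Big\}$$
contains all sums (2) and consists of subset sums. Hence $Z=\operatorname{conv}W$. The set $W$ is described by $2d$ copies of the description of $G$ and $O(1)$ further symbols. Lemma 3 completes the proof. ∎

### Proof of Theorem 3(1)

By the preceding upper bound we may assume that an oscillating eigenvalue exists. Consider a zonotope (5), padded so that $n$ is a power of two. By non-resonance, (6) takes the form
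$$c\cdot g_j=\sum_r\rho_r^jf_r(j),$$
with at most $d$ terms and distinct $\rho_r>0$. Each $f_r$ is either a real polynomial of degree less than $d$ or a function $a_r\cos(j\alpha_r+\psi_r)$. The numbers $\rho_r$ and $\alpha_r$ do not depend on $c$. Each $e^{2i\alpha_r}$ is a quotient of conjugate eigenvalues, so it is algebraic, and it is not a root of unity.

**Claim.** *For each $c$, the indices $0,\dots,n-1$ can be partitioned into $O(\log n)$ dyadic intervals $I$ such that $\{j\in I:c\cdot g_j>0\}$ is empty, is all of $I$, or consists of those $j\in I$ for which $j\alpha_r\bmod2\pi$ lies in an arc, for some $r$. The bound is uniform in $c$.*

For a polynomial put $M_r=\max_{0\le j<n}|f_r(j)|$. For a cosine put $M_r=|a_r|$. Discard the terms with $M_r=0$. If none remains, the claim is trivial.

We first remove $O(1)$ indices so that all the others satisfy
$$|f_r(j)|\ge n^{-C}M_r\quad\text{for every }r,\tag{7}$$
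with $C$ depending only on the specification.

- For a polynomial, remove the integers at distance less than $1$ from a complex root. For a remaining $j$, any index $j'$ and any root $\zeta$, we have $|j'-\zeta|\le n|j-\zeta|$. Hence $M_r\le n^d|f_r(j)|$.
- For a cosine, (F4) gives $C\ge d$ with $|\sin(m\alpha_r)|\ge2n^{-C}$ for $1\le m<n$. Since $|\sin(s-t)|\le|\cos s|+|\cos t|$, at most one index violates (7).

Next, for each pair $r\ne r'$, consider the real $t$ for which
$$\frac1{dn^C}\le\frac{M_r\rho_r^t}{M_{r'}\rho_{r'}^t}\le dn^C.$$
They form an interval of length $O(\log n)$, whatever the values of $M_r$ and $M_{r'}$. Remove its integers, and cut the index range there even if it contains none.

In total we have removed $O(\log n)$ indices, and $O(1)$ intervals remain. On each of them a single $r$ satisfies $M_r\rho_r^j>dn^CM_{r'}\rho_{r'}^j$ for all $r'\ne r$. By (7), $c\cdot g_j$ has the sign of $f_r(j)$ there. A polynomial has constant sign on such an interval, because a root between two consecutive indices would have removed one of them. A cosine is positive on an arc.

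Split each remaining interval into $O(\log n)$ dyadic intervals, and use singletons for the removed indices. This proves the claim.

*The description.* For each angle $\alpha_r$ and each level $0\le l\le\log n$, form a *row*. It lists the dyadic intervals of length $2^l$ in order, with the indices inside each interval sorted by $j\alpha_r\bmod2\pi$. Concatenate the $O(\log n)$ rows into one list.

An entry $j$, encoded as $(w_j,j)$, updates the position and the prefix sum by the cheap map $(e,\gamma)\mapsto(e+1,\gamma+w_jD^jv)$. Append a dummy entry, and apply Lemma 4 with $N=O(n\log n)$ and $\beta=O(\log n)$. All pairs of a position and its prefix sum are then described in size $O(\sqrt n\log n)$.

A *slot* selects a row and a dyadic interval $I$ of that row's level. This costs $O(\log^2n)$: guess the bits of the left endpoint, and force the low bits to zero in a disjunction over the rows. The slot then selects four ordered positions in the part of the row belonging to $I$, boundaries included. Using four copies of the prefix-sum description, it outputs the sum over the two resulting disjoint segments. A slot may also be switched off and output $0$.

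Add the outputs of $O(\log n)$ slots, and require the active intervals to be pairwise disjoint, at a further cost of $O(\log^2n)$. Every result is a subset sum. An arc occupies at most two segments of a sorted interval, so by the claim all sums (2) occur. The size is $O(\sqrt n\log^2n)$, and Lemma 3 applies. ∎

### Proof of Theorem 3(2)

Treat the inputs in (1) separately. An input that is not spreading costs $O(1)$. If a spreading input exists then $d\ge3$, because $A$ has a zero row for that input and must have rank at least $2$.

For such an input let $g_j=A^jv_u$. Choose a linear functional $\chi$ that vanishes on no $g_j$ with $j<n$. Split the generators with $w_{u,j}=1$ by the sign of $\chi(g_j)$, and treat the two parts separately. Within one part, the points $g_j/\chi(g_j)$ are distinct and lie in an affine space of dimension $d-1$.

Let $h=\lceil n^{1/d}\rceil$. If the part has at most $h$ generators, list them explicitly. Otherwise (F5) gives at most $n^{1-1/d}$ classes of size at most $2h$. For each $c$, the sign of $c\cdot g_j$ is constant on all but $m$ classes, where
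$$m=O\big((n^{1-1/d})^{1-1/(d-1)}\big)=O(n^{1-2/d}).$$

For each class store a record of $d+1$ constants: the sum of its generators, and an integer encoding its list of indices, padded to $2h$ entries with marked dummies. Add empty records so that their number $r=O(n^{1-1/d})$ is a power of two and at least $m$. Send the records through the network of (F6), with a fresh Boolean variable controlling each switch. This costs $O(r\log r)$.

At each of the first $m$ outputs, unpack the list as in Lemma 4. Compute its generators by binary powering, and add up an arbitrary subset of them. This costs $O(h\log n)$ per output. Every other output contributes either its stored sum or $0$.

Each record reaches exactly one output, so the total is a subset sum. Routing the exceptional classes for $c$ to the first $m$ outputs yields the sum (2). The size is $O(r\log r+mh\log n)=O(n^{1-1/d}\log n)$, and Lemma 3 applies. ∎

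### Proof of Theorem 4

We show by induction that the possible values of $(u,z)$ at time $t$ form
$$K_t=\operatorname{conv}\{(\xi,\xi(1-\xi)):\xi=m2^{-t},\ m=0,\dots,2^t\}.$$
At time $0$ they form $[0,1]\times\{0\}$, as required.

The successors of $(u,z)\in K_t$ form the segment between
$$f_0(u,z)=\big(\tfrac u2,\tfrac{z+u}4\big)\quad\text{and}\quad f_1(u,z)=\big(1-\tfrac u2,\tfrac{z+u}4\big).$$
The transition relation is convex, so the next knowledge set is $\operatorname{conv}(f_0(K_t)\cup f_1(K_t))$. Since $\frac14(\xi(1-\xi)+\xi)=\frac\xi2(1-\frac\xi2)$, these affine maps send the point of the parabola above $\xi$ to the points above $\xi/2$ and $1-\xi/2$. This completes the induction.

Thus $K_{n-1}$ has $2^{n-1}+1$ edges. Lemmas 1 and 2(1) give $\kappa(K_{n-1})=\Omega(n)$. The unpruned constraints have size $O(n)$. ∎

### Proof of Theorem 5

*Lower bound.* Take the $2^n$ traces in which each reading of $i$ is $0$ or ?. The possible values of $(x,y)$ are the polygons $Z_L$ with $g_j=(1,2^j)$. Continue with the readings $i=0$, $a=\xi$ and $b=2\eta$. The verdict differs from $\mathit{ff}$ exactly when $(\xi,\eta)\in Z_L$.

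Let $Y$ be the set of $(\theta,\xi,\eta)$ for which the tree, started with registers $\theta$ and these readings, avoids division by zero and returns a verdict other than $\mathit{ff}$. The tree has at most $3^{T+1}$ nodes. Each computed value is a quotient of polynomials of degree at most $2^T$. So $Y$ is $O(T)$-simple, and every $Z_L$ is one of its fibres.

Lemma 2(1) gives $T=\Omega(\log n)$. Lemma 2(2) then gives $n=O(S(T+\log n))=O(ST)$.

*Upper bound.* At time $t$, let $\tau_1<\dots<\tau_N$ be the instants at which $i$ was lost. Put $P(m)=\sum_{l\le m}2^{-\tau_l}$, and interpolate linearly on $[0,N]$.

Suppose the lost values sum to $\xi$. Then $y$ is largest when the earliest of them are filled first, and smallest when the latest are. So the possible values of $(x,y)$ are
$$o+\{(\xi,2^t\eta):0\le\xi\le N,\ \ P(N)-P(N-\xi)\le\eta\le P(\xi)\},$$
where $o$ is obtained by replacing all lost readings by $0$.

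The monitor maintains $o$, $2^t$, $N$ and $P(N)$. For each block of $T$ instants it stores the last three quantities at the start of the block, and an integer holding the block's loss bits. This uses $O(n/T)$ registers and $O(1)$ operations per update.

To evaluate $P(\xi)$, it finds by binary search the last block whose initial count is at most $\xi$. It unpacks that block's bits by comparisons and subtractions, and replays them. This takes $O(\log n+T)=O(T)$ operations.

Two such evaluations decide whether $(a,b)$ is a possible value of $(x,y)$. If $a$ or $b$ is lost, it suffices to test the other reading, if present, against a coordinate range. Relative to $o$, these ranges are $[0,N]$ and $[0,2^tP(N)]$.

If the test fails, the verdict is $\mathit{ff}$. If it succeeds, the verdict is $\mathit{tt}$ when $N=0$ and both $a$ and $b$ are exact, and ? otherwise. ∎
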